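# A block-decomposition method with cyclic scaling and complexity governed by multiplier sensitivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of the sum of a smooth convex function and two closed convex functions with computable resolvents. For this problem, Monteiro, Ortiz and Svaiter bounded the pointwise primal and dual residuals of a block-decomposition method by $O(1/\sqrt k)$, and Halpern-type methods now attain $O(1/k)$. We present a method that sweeps the scaling factor between the blocks cyclically. Its complexity depends on a constant $\kappa$ that bounds how far the dual solution set moves when the linear cost is perturbed. We assume that a primal-dual solution exists and that bounds on the initial distances to it are known. When the smooth term is affine, the method reduces both residuals below $\varepsilon$ in $O(\kappa\log^2(1/\varepsilon))$ resolvent evaluations, without knowing $\kappa$, and it never needs more than $O(1/\varepsilon)$. A general smooth term adds $O(\varepsilon^{-1/2})$. No error bound on the primal variable is required.

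For an arbitrary separable convex objective with linear equality constraints, $\kappa$ depends only on the constraint matrix. For conic programs, including semidefinite programs, with a bounded first block and a unique dual solution of quadratic growth, we obtain $O(\varepsilon^{-1/2}\log^2(1/\varepsilon))$ projections. Lower bounds for deterministic methods show that the dependence on $\kappa$ is optimal up to one logarithm, and that the squared logarithm cannot be removed in general.

## 1 Introduction

Let $\mathcal X$ be a finite dimensional inner product space, and consider the problem
$$\min\{f(x)+h_1(x)+h_2(x):x\in\mathcal X\},\tag{1}$$
where $f$ is convex with $L$-Lipschitz gradient, and $h_1,h_2$ are closed proper convex functions with computable resolvents. A linear $f$ and two indicator functions give the two-easy-block conic programs of [17]. The optimality system of (1) is $0\in T(x,y)$, where
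$$T(x,y):=\big(\nabla f(x)+\partial h_1(x)+y\big)\times\big(\partial h_2^*(y)-x\big).$$
We call $(x,y,u,w)$ a *certificate* if $(u,w)\in T(x,y)$. It is an *$(\varepsilon_1,\varepsilon_2)$-certificate* if, in addition, $\|u\|\le\varepsilon_1$ and $\|w\|\le\varepsilon_2$. The vectors $u$ and $w$ are the dual and primal residuals, denoted by $r_1$ and $r_2$ in [17].

Let $D_1$ and $D_2$ bound the initial primal and dual distances to a solution, and put
$$\alpha:=D_2/\varepsilon_1,\qquad\beta:=D_1/\varepsilon_2,\qquad\mu:=\max\{\alpha,\beta\},\qquad\ell(t):=1+\max\{0,\log_2t\}.$$
For affine $f$ and a suitable constant scaling factor, Theorems 4.4 and 5.2 of [17] give an $(\varepsilon_1,\varepsilon_2)$-certificate in $O(\mu^2)$ iterations. Halpern's iteration [13, 15] lowers this to $O(\mu)$. See [16, 23] for its use in splitting methods, and [22] for augmented Lagrangian methods of the same order. In terms of $\mu$ alone, this order cannot be improved.

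Faster rates are usually derived from error bounds that control both the primal and the dual distance to the solution set [2, 9, 16]. Such bounds fail for objectives as simple as $x^4$. Even in linear programming, their constants depend on the cost and on the right-hand side. Cole, Hertrich, Tao and Végh [6] removed the latter dependence for linear programs, up to logarithms. Their method uses matrix-vector products, and its complexity is polynomial in the dimension and in a circuit imbalance measure. For nonsmooth minimization, growth conditions are also known to give objective value complexities below $1/\varepsilon$ [25].

Our goal is to replace $\mu$ by a *sensitivity constant* $\kappa$ of the dual solution set (Definition 2.2). The main result, Theorem 4.4, is that an $(\varepsilon_1,\varepsilon_2)$-certificate can be computed with
$$O\Big(\sqrt{LD_1/\varepsilon_1}+\bar\kappa\,\ell(\alpha/\bar\kappa)\,\ell(\mu/\bar\kappa)\Big),\qquad\bar\kappa:=\min\{\kappa,\mu\},\tag{2}$$
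evaluations of $\nabla f$ and of the resolvents. The method needs $L$, $D_1$ and $D_2$, but not $\kappa$. The second term in (2) is always $O(\mu)$, and it is polylogarithmic in $\mu$ when $\kappa$ is bounded. We bound $\kappa$ in three cases.

- Let $f$ be affine, $h_1$ the indicator of $\{x:Ax=b\}$, and $h_2$ any separable closed proper convex function. Then $\kappa$ is at most twice the Stewart–Todd condition number of $A$.
- For conic programs with two polyhedral blocks, $\kappa$ depends only on the two constraint matrices.
- Let $\operatorname{dom}h_1$ be bounded, and let the dual solution be unique with growth of order $p$. Then $\kappa=O(\varepsilon^{1/p-1})$ for small $\varepsilon_1=\varepsilon_2=\varepsilon$.

To our knowledge, the dependence of (2) on $\kappa$ and the resulting residual bounds in these cases are new. The worst-case estimate $O(\sqrt{LD_1/\varepsilon_1}+\mu)$ comes from a single call to a subroutine built from known tools, and we do not claim it as a contribution.

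Several ideas come from earlier work. Cycling through geometrically spaced parameters goes back to the ADI method for commuting matrices [19, 24], and (2) may be read as a nonlinear, noncommutative version of its squared-logarithm complexity. Our outer loop resembles cost scaling [10]. The relative error criterion is modeled on the hybrid proximal extragradient (HPE) method [20]. The subroutine combines accelerated mirror-prox [5] with accumulative regularization [1, 14]; see [8, 12] for other uses of the latter. The main new step is the analysis of a sweep in Section 3. It shows that the primal residual can be halved any number of times without accumulating error in the dual residual.

The rest of the paper proceeds as follows. Section 2 defines the sensitivity constant. Section 3 presents the sweep framework. Section 4 gives an instance of it and proves (2). Section 5 treats conic programs. Section 6 contains the lower bounds, and Section 7 some closing remarks.

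## 2 The sensitivity of the dual solution set

In this section, we introduce the perturbed dual problems and collect the facts about them that we need. We fix tolerances $\varepsilon_1,\varepsilon_2>0$ and an initial pair $(x^0,y^0)$, and we assume:

**A.1)** $h_1$ and $h_2$ are closed proper convex functions, and $(I+\lambda\partial h_i)^{-1}$ can be evaluated for every $\lambda>0$;

**A.2)** $f$ is convex and differentiable on $\mathcal X$, and $\nabla f$ is $L$-Lipschitz for a known $L\ge0$;

**A.3)** there is a pair with $0\in T(x^*,y^*)$, $\|x^0-x^*\|\le D_1$ and $\|y^0-y^*\|\le D_2$, where $D_1\ge\varepsilon_2$ and $D_2\ge\varepsilon_1$ are known.

A zero of $T$ exists if (1) has a solution and the relative interior condition of [17] holds. By Moreau's identity, a resolvent of $\partial h_2^*$ costs one resolvent of $\partial h_2$.

For $u,w\in\mathcal X$, define
$$\phi_u(y):=(f+h_1)^*(u-y)+h_2^*(y),\qquad Y(u,w):=\operatorname*{Argmin}_y\{\phi_u(y)-\langle w,y\rangle\},$$
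with $Y(u,w)=\emptyset$ if $\phi_u\equiv\infty$. Thus $Y(u,w)$ is the dual solution set of the problem $\min_x\{f(x)+h_1(x)+h_2(x+w)-\langle u,x\rangle\}$.

**Lemma 2.1.** *If $(u,w)\in T(x,y)$, then $\phi_u(y)$ is finite and*
$$\phi_{u'}(y')\ge\phi_u(y)+\langle x,u'-u\rangle+\langle w,y'-y\rangle\qquad\forall u',y'\in\mathcal X.\tag{3}$$
*In particular, $y\in Y(u,w)$, and $T$ is monotone.*

*Proof.* We have $x\in\partial(f+h_1)^*(u-y)$ and $x+w\in\partial h_2^*(y)$. Adding the two subgradient inequalities gives (3). The choice $u'=u$ gives $y\in Y(u,w)$. Adding (3) for two certificates gives monotonicity. □

**Definition 2.2.** A number $\kappa\ge1$ is a *sensitivity constant* of (1) for $(\varepsilon_1,\varepsilon_2)$ if
$$\operatorname{dist}\big(y,Y(u',w)\big)\le\kappa\max\{\|u\|,\|u'\|,\varepsilon_1\}\tag{4}$$
whenever $\|w\|\le\varepsilon_2$, $y\in Y(u,w)$ and $\phi_{u'}\not\equiv\infty$. We also allow $\kappa=\infty$, which imposes no condition.

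Condition (4) does not involve the primal solutions. It also compares dual solutions only at a common $w$, so $Y$ may be discontinuous in $w$. As a simple example, if $h_2$ is $G$-Lipschitz, then $\operatorname{dom}h_2^*$ lies in a ball of radius $G$, and we can take $\kappa=\max\{1,2G/\varepsilon_1\}$.

Much smaller constants come from the following proximity result. The argument is classical [7, 11], and we include it for completeness. For a matrix $E$, let $H(E)$ be the least constant such that $\|z\|\le H(E)\|Ez\|$ whenever the columns of $E$ indexed by the support of $z$ are linearly independent.

**Lemma 2.3.** *Let $q$ be a separable closed proper convex function, and let $\lambda\in\operatorname{dom}q$ minimize $q$ over $\{z:Ez=v\}$. If $\{z:Ez=v'\}$ meets $\operatorname{dom}q$, then $q$ has a minimizer $\lambda'$ over this set with $\|\lambda'-\lambda\|\le H(E)\|v'-v\|$.*

*Proof.* Take any $\lambda''\in\operatorname{dom}q$ with $E\lambda''=v'$, and put $d=\lambda''-\lambda$. Consider the polyhedron of those $z$ for which $Ez=v'-v$, $z_id_i\ge0$ for all $i$, and $z_i=0$ whenever $d_i=0$. It contains $d$ and no line. The support of each vertex indexes independent columns of $E$.

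Hence $d=d^0+d^1$, where $d^0$ is a convex combination of vertices and $d^1$ is a recession direction. In particular, $\|d^0\|\le H(E)\|v'-v\|$ and $Ed^1=0$. Both $d^0_i$ and $d^1_i$ lie between $0$ and $d_i$, so convexity in each coordinate gives
$$q(\lambda+d^0)+q(\lambda+d^1)\le q(\lambda)+q(\lambda'').$$
Since $q(\lambda+d^1)\ge q(\lambda)$, we get $q(\lambda+d^0)\le q(\lambda'')$. The infimum over $\{z:Ez=v'\}$ is therefore unchanged if $z$ is restricted to the ball of radius $H(E)\|v'-v\|$ around $\lambda$. It is attained there because $q$ is closed. □

## 3 The scaling sweep framework

In this section, we analyze a sequence of inexact proximal steps along which the scaling decreases geometrically. The primal center follows the iterates, whereas the dual center stays fixed. The scaling factor $\theta$ of [17] corresponds to $\gamma_j^2$ below.

---

**Sweep framework**

0) Let $K\ge1$, $\gamma>0$, $\bar y,\bar w\in\mathcal X$ and an integer $J\ge1$ be given. Set $(x_0,y_0,u_0)=(x^0,\bar y,0)$ and $j=1$.

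1) Set $\gamma_j=2^{1-j}\gamma$. Compute a certificate $(x_j,y_j,u_j,w_j)$ for which
$$e_j=(e_j',e_j''):=\Big(Ku_j+\frac{x_j-x_{j-1}}{\gamma_j},\ \frac{K(w_j-\bar w)}{\gamma_j}+y_j-\bar y\Big)$$
satisfies
$$\|e_j\|\le\frac{\delta_j}{4},\qquad\text{where }\ \delta_j^2:=K^2\|u_j-u_{j-1}\|^2+\|y_j-y_{j-1}\|^2.\tag{5}$$

2) If $j=J$, stop. Otherwise set $j\leftarrow j+1$ and go to step 1.

---

We call each execution of step 1 a *stage*. With the notation
$$p_j:=Ku_j,\qquad\hat y_j:=y_j-\bar y,\qquad v_j:=-K(w_j-\bar w)/\gamma_j,$$
the definition of $e_j$ reads
$$x_j-x_{j-1}=\gamma_j(e_j'-p_j),\qquad v_j=\hat y_j-e_j''.\tag{6}$$

The first result bounds the dual residual at any stage by the displacement of the multiplier at that same stage. The number of stages does not appear.

**Lemma 3.1.** *For every $1\le j\le J$,*
$$\|p_j\|^2+\tfrac12\delta_j^2\le\|\hat y_j\|^2+\tfrac32\|p_1\|^2.\tag{7}$$

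*Proof.* Let $\Phi_j:=\|p_j\|^2-\|\hat y_j\|^2+\delta_j^2/2$. Since $\delta_1^2=\|p_1\|^2+\|\hat y_1\|^2$, we have $\Phi_1\le\frac32\|p_1\|^2$. It suffices to show that $\Phi_j\le\Phi_{j-1}$ for $j\ge2$.

Write $\Delta p=p_j-p_{j-1}$ and $\Delta y=y_j-y_{j-1}$, and note that $w_j-w_{j-1}=-(\gamma_j/K)(v_j-2v_{j-1})$. Multiply the monotonicity inequality for stages $j-1$ and $j$ by $K/\gamma_j$. By (6) and (5),
$$\begin{aligned}\langle\Delta p,p_j\rangle+\langle\hat y_j-2\hat y_{j-1},\Delta y\rangle&\le\langle\Delta p,e_j'\rangle+\langle e_j''-2e_{j-1}'',\Delta y\rangle\\&\le\tfrac14\delta_j^2+\tfrac12\delta_{j-1}\|\Delta y\|.\end{aligned}$$
Twice the left-hand side equals
$$\big(\|p_j\|^2-\|\hat y_j\|^2\big)-\big(\|p_{j-1}\|^2-\|\hat y_{j-1}\|^2\big)+\delta_j^2+2\|\Delta y\|^2.$$
Twice the right-hand side is at most $(\delta_j^2+\delta_{j-1}^2+\|\Delta y\|^2)/2$. Hence $\Phi_j\le\Phi_{j-1}$. □

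To use (7), we must bound $p_1$ and $\hat y_j$. The next result does both, using only dual solutions at the fixed perturbation $\bar w$.

**Proposition 3.2.** *Let $\varepsilon>0$ and $\gamma=16D_1/(K\varepsilon)$. Then:*

*a) if*
$$\operatorname{dist}(\bar y,Y(0,\bar w))\le\frac{K\varepsilon}{16}\quad\text{and}\quad\|\bar w\|\big(K\varepsilon+2\|\bar y-y^*\|\big)\le\frac{D_1\varepsilon}{2},\tag{8}$$
*then $\delta_1\le K\varepsilon/2$;*

*b) if $\delta_1\le K\varepsilon/2$ and the index $j$ satisfies*
$$\operatorname{dist}(\bar y,Y(u_j,\bar w))\le\tfrac12K\max\{\|u_j\|,\varepsilon\},\tag{9}$$
*then*
$$\|u_j\|\le\varepsilon,\qquad\|y_j-\bar y\|\le K\varepsilon,\qquad\|w_j-\bar w\|\le\gamma_j\varepsilon.$$

*Proof.* a) Let $y'$ be the point of $Y(0,\bar w)$ nearest to $\bar y$. Apply (3) at the first stage and at $(x^*,y^*,0,0)$, and use the optimality of $y'$:
$$\begin{aligned}\phi_0(y')&\ge\phi_{u_1}(y_1)-\langle x_1,u_1\rangle+\langle w_1,y'-y_1\rangle,\\\phi_{u_1}(y_1)&\ge\phi_0(y^*)+\langle x^*,u_1\rangle,\\\phi_0(y^*)&\ge\phi_0(y')-\langle\bar w,y'-y^*\rangle.\end{aligned}$$
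Their sum can be written as
$$\langle u_1,x_1-x^*\rangle+\langle w_1-\bar w,y_1-y'\rangle\ge-\langle\bar w,y_1-y^*\rangle.\tag{10}$$
Define
$$s:=(p_1,-v_1),\qquad\zeta:=\big((x^*-x^0)/\gamma,\ y'-\bar y\big),\qquad\omega:=\frac{K\|\bar w\|}{\gamma}\big(\delta_1+\|\bar y-y^*\|\big).$$
Then $\|\zeta\|\le K\varepsilon/8$. Multiplying (10) by $K/\gamma$ and using (6) gives $\langle s,e_1-s-\zeta\rangle\ge-\omega$. Hence $\|s\|\le\|e_1\|+\|\zeta\|+\sqrt\omega$. Since $\delta_1\le\|s\|+\|e_1\|$, it follows from (5) that
$$\delta_1/2\le K\varepsilon/8+\sqrt\omega.\tag{11}$$
Suppose that $\delta_1>K\varepsilon/2$. Then $K\varepsilon/8<\delta_1/4$, and (8) gives
$$\omega\le\frac{K\delta_1\|\bar w\|}{16D_1}\big(K\varepsilon+2\|\bar y-y^*\|\big)\le\frac{K\varepsilon\delta_1}{32}<\frac{\delta_1^2}{16}.$$
This contradicts (11).

b) Put $M:=\max\{\|p_j\|,K\varepsilon\}$, and choose $y'\in Y(u_j,\bar w)$ with $\|y'-\bar y\|\le M/2$. Since $y_j\in Y(u_j,w_j)$, monotonicity of $\partial\phi_{u_j}$ gives $\langle w_j-\bar w,y_j-y'\rangle\ge0$. Thus $\langle v_j,\hat y_j\rangle\le M\|v_j\|/2$. By (6),
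$$\|\hat y_j\|^2-\|e_j''\|^2=2\langle v_j,\hat y_j\rangle-\|v_j\|^2\le M^2/4,$$
and so $\|\hat y_j\|^2\le M^2/4+\delta_j^2/16$. Substituting this and $\|p_1\|\le\delta_1\le M/2$ into (7), we obtain
$$\|p_j\|^2+\tfrac7{16}\delta_j^2\le\tfrac58M^2.$$
Therefore $\|p_j\|<M$, which forces $M=K\varepsilon$. It also follows that $\delta_j\le1.2M$, $\|\hat y_j\|\le0.6M$ and $\|v_j\|\le\|\hat y_j\|+\delta_j/4\le M$. These give the three claims. □

## 4 A cyclically scaled algorithm for structured convex optimization

This section implements a stage, proves (2), and bounds $\kappa$ for two classes of problems.

### 4.1 Implementation of a stage

Let $\mathcal Z$ be a finite dimensional inner product space, and let $S=\nabla F+\partial\Psi+Q$. Here $F$ is convex with $L_F$-Lipschitz gradient, $\Psi$ is closed proper convex, and $Q$ is a skew-symmetric linear map with $\|Q\|\le K$, where $K\ge1$. An *iteration* consists of a bounded number of evaluations of $\nabla F$, $Q$ and a resolvent of $\partial\Psi$.

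The first lemma is the accelerated mirror-prox estimate of [5], in the form that we need.

**Lemma 4.1.** *Let $m>0$ and $c\in\mathcal Z$, and let $\hat z$ be the zero of $S+m(I-c)$. From any $z_0$, $N$ iterations produce a point $\bar z_N$ with*
$$\|\bar z_N-\hat z\|^2\le\frac{2(2L_F+KN)}{mN(N+1)}\|z_0-\hat z\|^2.$$

*Proof.* Put $\Psi_m=\Psi+\frac m2\|\cdot-c\|^2$, $B=2L_F+KN$, $\tau_t=2/(t+1)$, $\eta_t=t/B$ and $\bar z_0=z_0$. For $t=1,\dots,N$, compute
$$\begin{aligned}g_t&=\nabla F\big((1-\tau_t)\bar z_{t-1}+\tau_tz_{t-1}\big),\\z_t'&=(I+\eta_t\partial\Psi_m)^{-1}\big(z_{t-1}-\eta_t(g_t+Qz_{t-1})\big),\\z_t&=(I+\eta_t\partial\Psi_m)^{-1}\big(z_{t-1}-\eta_t(g_t+Qz_t')\big),\\\bar z_t&=(1-\tau_t)\bar z_{t-1}+\tau_tz_t'.\end{aligned}$$
Let $A_t:=\langle g_t+Q\hat z,z_t'-\hat z\rangle+\Psi_m(z_t')-\Psi_m(\hat z)$. Test the optimality condition of $z_t'$ at $z_t$ and that of $z_t$ at $\hat z$, and add. Skew-symmetry of $Q$ and the inequality
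$$2\eta_t\langle Q(z_t'-z_{t-1}),z_t'-z_t\rangle\le\eta_t^2K^2\|z_t'-z_{t-1}\|^2+\|z_t'-z_t\|^2$$
then give
$$2\eta_tA_t\le\|z_{t-1}-\hat z\|^2-\|z_t-\hat z\|^2-(1-\eta_t^2K^2)\|z_t'-z_{t-1}\|^2.$$

Define $\Gamma(z):=(F+\Psi_m)(z)-(F+\Psi_m)(\hat z)+\langle Q\hat z,z-\hat z\rangle$. Strong convexity gives $\Gamma(z)\ge\frac m2\|z-\hat z\|^2$. Convexity and the smoothness of $F$ give
$$\Gamma(\bar z_t)\le(1-\tau_t)\Gamma(\bar z_{t-1})+\tau_tA_t+\tfrac12L_F\tau_t^2\|z_t'-z_{t-1}\|^2,$$
where the first term on the right is absent for $t=1$.

Now $L_F\tau_t\eta_t+\eta_t^2K^2\le(2L_F+KN)/B=1$. Combining the last two displays, multiplying by $t(t+1)$ and summing, we obtain $N(N+1)\Gamma(\bar z_N)\le B\|z_0-\hat z\|^2$. □

Accumulative regularization [14] turns this distance estimate into a residual estimate.

**Lemma 4.2.** *Let $c\in\mathcal Z$, and let $\hat z_0$ be the zero of $S_0:=S+I-c$. From any $z^0$, $O(K+\sqrt{L_F})$ iterations produce $z$ and $e\in S_0(z)$ with $\|e\|\le\|z^0-\hat z_0\|/6$.*

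*Proof.* Let $\nu=1/72$ and $R=\|z^0-\hat z_0\|$. Let $r$ be the least positive integer with $2^r\ge L_F+K$. For $s=0,\dots,r-1$, let $\hat z_s$ be the zero of $S_s$. Use Lemma 4.1 to compute $z^{s+1}$ with $\|z^{s+1}-\hat z_s\|\le\nu\|z^s-\hat z_s\|$, and set
$$S_{s+1}:=S_s+2^s(I-z^{s+1}).$$
Each $S_s$ has the form $S+2^s(I-c_s)$. The total number of iterations is therefore
$$\sum_{s<r}O\big(1+\sqrt{L_F2^{-s}}+K2^{-s}\big)=O\big(K+\sqrt{L_F}\big).$$

The zero of $S_{s+1}$ is $\hat z_{s+1}=(I+2^{-s}S_s)^{-1}z^{s+1}$. Firm nonexpansiveness gives $\|z^{s+1}-\hat z_{s+1}\|\le\|z^{s+1}-\hat z_s\|$. Hence $\|z^s-\hat z_s\|\le\nu^sR$ and $\|z^{s+1}-z^s\|\le2\nu^sR$.

The map $P:=\nabla F+Q$ is $2^r$-Lipschitz. Compute $z$ from
$$0\in P(z^r)+\partial\Psi(z)+2^r(z-c_r).$$
Comparison with the inclusion for $\hat z_r$ gives $\|z-\hat z_r\|\le\|z^r-\hat z_r\|$. Thus $\|z-z^r\|\le2\nu^rR$, and $\|z-z^s\|\le4\nu^sR$ for $1\le s\le r$. Finally,
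$$e:=P(z)-P(z^r)-\sum_{s=1}^r2^{s-1}(z-z^s)\in S_0(z),$$
and $\|e\|\le2(2\nu)^rR+2\sum_{s\ge1}(2\nu)^sR\le12\nu R=R/6$. □

**Lemma 4.3.** *Stage $j$ of a sweep can be performed with $O(K+\sqrt{K\gamma_jL})$ evaluations of $\nabla f$ and of the resolvents of $\partial h_1$ and $\partial h_2$.*

*Proof.* Use the variable $z=(\xi,y)$, where $x=\gamma_j\xi$, and set
$$F(z)=\frac K{\gamma_j}f(\gamma_j\xi),\qquad\Psi(z)=\frac K{\gamma_j}\big[h_1(\gamma_j\xi)+h_2^*(y)-\langle\bar w,y\rangle\big],\qquad Qz=K(y,-\xi).$$
Then $L_F=K\gamma_jL$, and the resolvent of $\partial\Psi$ splits over the two blocks. Moreover,
$$S(z)=\{(Ku,K(w-\bar w)/\gamma_j):(u,w)\in T(x,y)\}.$$
Apply Lemma 4.2 with
$$c=(x_{j-1}/\gamma_j,\ \bar y),\qquad z^0=(x_{j-1}/\gamma_j-Ku_{j-1},\ y_{j-1}).$$
Its output determines a certificate $(x_j,y_j,u_j,w_j)$ with $e_j=e$.

We have $z-z^0=(e_j'-K(u_j-u_{j-1}),\,y_j-y_{j-1})$, so $\|z-z^0\|\le\delta_j+\|e_j\|$. Strong monotonicity of $S_0$ gives $\|z-\hat z_0\|\le\|e_j\|$. Thus $6\|e_j\|\le\delta_j+2\|e_j\|$, which is (5). □

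### 4.2 The algorithm and its complexity

Each sweep of the algorithm halves the target for the dual residual. It uses the previous multiplier as the dual center and the previous primal residual as the shift $\bar w$. Because of this shift, the dual center is an exact dual solution of a perturbed problem, and (4) applies to it.

Define
$$\Lambda:=\sqrt{LD_1/\varepsilon_1},\qquad\psi(K):=K\,\ell(\alpha/K)\,\ell(\mu/K).$$

---

**Algorithm 1: Cyclically scaled method for (1)**

0) Let $K$ be the least element of $\{1,2,4,\dots\}$ with $\psi(K)\ge\Lambda$.

1) Set $w^0=0$, $i=1$, and
$$n=1+\big\lceil\log_2\max\{1,16\alpha/K\}\big\rceil,\qquad J=1+\big\lceil\log_2\big(16n\max\{\beta/K,\,6\cdot2^n\}\big)\big\rceil.$$

2) Set $\varepsilon^{(i)}=2^{n-i}\varepsilon_1$. Using Lemma 4.3, perform a sweep of $J$ stages with
$$(\bar y,\bar w)=(y^{i-1},w^{i-1}),\qquad\gamma=16D_1/(K\varepsilon^{(i)}).$$
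Terminate as soon as a stage yields an $(\varepsilon_1,\varepsilon_2)$-certificate.

3) Set $(y^i,u^i,w^i)=(y_J,u_J,w_J)$. If $i<n$, set $i\leftarrow i+1$ and go to step 2. Otherwise set $K\leftarrow2K$ and go to step 1.

---

**Theorem 4.4.** *Assume A.1–A.3, and let $\kappa\in[1,\infty]$ be a sensitivity constant for $(\varepsilon_1,\varepsilon_2)$. Put $\bar\kappa=\min\{\kappa,\mu\}$. Then Algorithm 1 returns an $(\varepsilon_1,\varepsilon_2)$-certificate after at most*
$$C\Big[\sqrt{LD_1/\varepsilon_1}+\bar\kappa\,\ell(\alpha/\bar\kappa)\,\ell(\mu/\bar\kappa)\Big]$$
*evaluations of $\nabla f$ and of the two resolvents, where $C$ is a universal constant. The second term in the bracket is $O(\mu)$, and it is $O(\psi(\kappa))$ when $\kappa<\infty$.*

*Proof.* We call the work done with one value of $K$ a *trial*.

*Step 1: a trial with $K\ge32\kappa$ terminates the algorithm.* The choice of $n$ gives $D_2\le K\varepsilon^{(1)}/16$. The choice of $J$ gives, in every sweep,
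$$\gamma_J\varepsilon^{(i)}\le\frac\rho n,\qquad\text{where }\ \rho:=\min\Big\{\varepsilon_2,\frac{D_1}{6\cdot2^nK}\Big\}.$$
Ignoring early termination, we prove by induction on $i$ that
$$\|u^i\|\le\varepsilon^{(i)},\qquad\|y^i-y^{i-1}\|\le K\varepsilon^{(i)},\qquad\|w^i-w^{i-1}\|\le\rho/n.\tag{12}$$
By Proposition 3.2, it suffices to verify (8), and (9) for $j=J$, with $\varepsilon=\varepsilon^{(i)}$.

Let $i=1$. Then $\bar w=0$ and $y^*\in Y(0,0)$, so (8) holds. By Lemma 2.1, $\phi_{u_J}\not\equiv\infty$. Applying (4) to $y^*$ gives
$$\operatorname{dist}(\bar y,Y(u_J,0))\le D_2+\kappa\max\{\|u_J\|,\varepsilon_1\},$$
which implies (9).

Let $i\ge2$. The induction hypothesis gives $\|\bar w\|\le\rho\le\varepsilon_2$ and $\|u^{i-1}\|\le2\varepsilon$. Lemma 2.1 gives $\bar y\in Y(u^{i-1},\bar w)$. Applying (4) with $u'=0$ and with $u'=u_J$, we get
$$\operatorname{dist}(\bar y,Y(0,\bar w))\le2\kappa\varepsilon,\qquad\operatorname{dist}(\bar y,Y(u_J,\bar w))\le\kappa\max\{\|u_J\|,2\varepsilon\}.$$
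These imply the first inequality of (8), and (9). Next, $\|\bar y-y^*\|\le D_2+2K\varepsilon^{(1)}$, so
$$\|\bar w\|\big(K\varepsilon+2\|\bar y-y^*\|\big)\le6\rho K\varepsilon^{(1)}\le D_1\varepsilon_1/2.$$
This gives the second inequality of (8) and completes the induction. By (12), $\|u^n\|\le\varepsilon_1$ and $\|w^n\|\le\varepsilon_2$.

*Step 2: a trial with $K\ge16\mu$ terminates the algorithm.* Here $n=1$, and (8) holds with $\varepsilon=\varepsilon_1$, whatever the value of $\kappa$. Hence $\delta_1\le K\varepsilon_1/2$. It follows that $\|u_1\|\le\varepsilon_1$ and $\|v_1\|\le\frac54\delta_1\le K\varepsilon_1$. The latter gives $\|w_1\|\le\gamma\varepsilon_1=16D_1/K\le\varepsilon_2$.

*Step 3: the cost.* By Lemma 4.3, any trial costs
$$\sum_{i=1}^n\sum_{j=1}^JO\Big(K+\sqrt{2^{-j}LD_1/\varepsilon^{(i)}}\Big)=O(KnJ+\Lambda)=O(\psi(K)+\Lambda),$$
because $n=O(\ell(\alpha/K))$ and $J=O(\ell(\mu/K))$.

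The function $\ell$ is nondecreasing and satisfies $\ell(st)\le\ell(s)\ell(t)$. Hence, for $t\ge1$,
$$\psi(tK)\le t\,\psi(K),\qquad\psi(K/t)\le\frac{\ell(t)^2}{t}\,\psi(K).\tag{13}$$
In particular, $\psi(K')=O(\psi(K))$ whenever $K'\le K$. This proves the last assertion of the theorem, since $\psi(\mu)=\mu$. Together with step 0, it also shows that every trial costs $O(\psi(K))$.

Let $K_0$ be the value chosen in step 0, and let $\hat K$ be the least power of two with $\hat K\ge32\bar\kappa$. By Steps 1 and 2, any trial with $K\ge\hat K$ terminates the algorithm. If $K_0\le\hat K$, then (13) bounds the total cost by
$$O\Big(\sum_{s\ge0}2^{-s}(1+s)^2\,\psi(\hat K)\Big)=O(\psi(\bar\kappa)).$$
If $K_0>\hat K$, there is only one trial, and $\psi(K_0)\le2\psi(K_0/2)<2\Lambda$. □

### 4.3 Two classes with small sensitivity constants

For $A\in\mathbb R^{m\times d}$ of rank $m$, where $0<m<d$, define
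$$\chi:=\max_B\|A_B^{-1}A\|,$$
where $A_B$ ranges over the nonsingular $m\times m$ submatrices of $A$. This is the Stewart–Todd condition number [21], and $\chi\ge1$. If $A$ is totally unimodular, the entries of $A_B^{-1}A$ lie in $\{0,\pm1\}$, so $\chi\le\sqrt{md}$.

**Corollary 4.5.** *Assume A.1–A.3. Let $\mathcal X=\mathbb R^d$, let $h_1$ be the indicator of $\{x:Ax=b\}$, and let $h_2$ be separable.*

*a) If $f$ is affine, then $2\chi$ is a sensitivity constant for all tolerances. Algorithm 1 needs $O(\chi\,\ell(\alpha/\chi)\,\ell(\mu/\chi))$ evaluations.*

*b) For general $f$, if $\operatorname{dom}h_2$ has diameter at most $R$, then $\chi(2+\sqrt{2LR/\varepsilon_1})$ is a sensitivity constant. Algorithm 1 needs $O\big(\Lambda+\chi(1+\sqrt{LR/\varepsilon_1})\,\ell(\mu)^2\big)$ evaluations.*

*Proof.* In view of Theorem 4.4, we only need to verify the constants.

a) Let $E$ be the orthogonal projector onto $\ker A$. We first show that $H(E)\le\chi$. Suppose that the support of $z$ indexes independent columns of $E$. Then it lies in an index set $\mathcal I$ with $\mathbb R^{\mathcal I}\oplus\operatorname{range}A^T=\mathbb R^d$. Let $\Pi$ be the projector onto $\mathbb R^{\mathcal I}$ along $\operatorname{range}A^T$, so that $z=\Pi Ez$.

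With $B$ the complement of $\mathcal I$, the map $I-\Pi^T$ projects onto $\mathbb R^B$ along $\ker A$. Its norm is therefore $\|A_B^{-1}A\|$. A projector other than $0$ and $I$ has the same norm as its complement, so $\|\Pi\|\le\chi$.

Now let $c=\nabla f$ and $A\hat x=b$. Then $Y(u,w)$ is the set of minimizers of the separable function $h_2^*(y)-\langle\hat x+w,y\rangle$ subject to $Ey=E(u-c)$. For $y\in Y(u,w)$ and $\phi_{u'}\not\equiv\infty$, Lemma 2.3 gives
$$\operatorname{dist}(y,Y(u',w))\le\chi\|u-u'\|.\tag{14}$$

b) Write $T^0$ and $Y^0$ for the objects that correspond to $f=0$. Since $h_2^*$ is finite everywhere, the subdifferential sum rule shows that $y\in Y(u,w)$ if and only if $(u,w)\in T(x,y)$ for some $x$. The same holds for $Y^0$ and $T^0$. Take such a pair $(x,y)$, so that $y\in Y^0(u-\nabla f(x),w)$.

The primal problem with perturbation $(u',w)$ is feasible and has bounded domain, so it has a solution $x'$. This point remains optimal when $f$ is linearized at $x'$. By (14), there is $y'\in Y^0(u'-\nabla f(x'),w)$ with
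$$\|y-y'\|\le\chi\big(\|u-u'\|+\|\nabla f(x)-\nabla f(x')\|\big).$$
The vector $y'$ is a multiplier for some solution of the linearized problem, hence for all of them. Thus $(u',w)\in T(x',y')$.

Cocoercivity of $\nabla f$ and monotonicity of $T^0$ give
$$\|\nabla f(x)-\nabla f(x')\|^2\le L\langle u-u',x-x'\rangle\le LR\|u-u'\|.$$
With $t=\max\{\|u\|,\|u'\|,\varepsilon_1\}$, we conclude that
$$\|y-y'\|\le\chi\big(2t+\sqrt{2LRt}\big)\le\chi\big(2+\sqrt{2LR/\varepsilon_1}\big)t.\qquad□$$

Part a) needs no curvature, smoothness or polyhedrality of $h_2$. For example, it covers $h_2(x)=\sum_ix_i^4$ with $f=0$ and $b=0$, where $T$ satisfies no Lipschitz error bound.

**Corollary 4.6.** *Assume A.1–A.3, and let $\operatorname{dom}h_1$ lie in the ball of radius $R$ around the origin. Suppose that, for some $\sigma>0$ and $p\ge1$,*
$$\phi_0(y)-\phi_0(y^*)\ge\sigma\|y-y^*\|^p\qquad\text{whenever }\|y-y^*\|\le1.\tag{15}$$
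*Let $\varepsilon_1=\varepsilon_2=\varepsilon\le\min\{1,\sigma/2\}$. Then Algorithm 1 needs $O(\Lambda+\varepsilon^{1/p-1}\ell(\mu)^2)$ evaluations, with a constant that depends only on $R$, $\sigma$ and $p$.*

*Proof.* By convexity, $\phi_0(y)-\phi_0(y^*)\ge\sigma\|y-y^*\|$ when $\|y-y^*\|\ge1$. The function $(f+h_1)^*$ is $R$-Lipschitz, so $\phi_u$ and $\phi_0$ have the same domain and differ there by at most $R\|u\|$. For $\|w\|\le\varepsilon$, the function $\phi_u-\langle w,\cdot\rangle$ is therefore coercive, and $Y(u,w)\neq\emptyset$.

Let $y\in Y(u,w)$, $s=\|y-y^*\|$ and $t\ge\max\{\|u\|,\varepsilon\}$. Comparing $y$ with $y^*$ gives
$$\sigma\min\{s^p,s\}\le2R\|u\|+\|w\|s.$$
If $s>1$, then $s\le4Rt/\sigma$. If $s\le1$, then $s\le((2R+1)t/\sigma)^{1/p}$. In both cases $s=O(\varepsilon^{1/p-1}t)$. By the triangle inequality, (4) holds with $\kappa=O(\varepsilon^{1/p-1})$, and Theorem 4.4 applies. □

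## 5 Application of Algorithm 1 to conic optimization

In this section, we consider the two-easy-block conic program
$$\min\{\langle c,x\rangle:x\in\mathcal M_1\cap\mathcal M_2\},\qquad\mathcal M_i:=\{x:\mathcal A_ix-b_i\in\mathcal K_i\},\tag{16}$$
where each $\mathcal A_i$ is linear and each $\mathcal K_i$ is a closed convex cone. It is the case of (1) in which $f=\langle c,\cdot\rangle$ and $h_i$ is the indicator of $\mathcal M_i$. Thus $L=0$, and every resolvent is a projection onto $\mathcal M_1$ or $\mathcal M_2$.

A certificate satisfies $x\in\mathcal M_1$ and $x+w\in\mathcal M_2$. Moreover, $u-c-y$ and $y$ are normal to the two sets at these two points. Suppose that the cones are polyhedral, or that the Slater condition of [17] holds. The chain rule for normal cones then gives $\lambda_i\in\mathcal K_i^*$ with
$$c-\mathcal A_1^*\lambda_1-\mathcal A_2^*\lambda_2=u,\qquad\langle\lambda_1,\mathcal A_1x-b_1\rangle=\langle\lambda_2,\mathcal A_2(x+w)-b_2\rangle=0,$$
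and the duality gap equals $\langle u,x\rangle+\langle w,y\rangle$. Hence Algorithm 1 returns the same kind of approximate solution as [17, Theorem 5.2], with exact complementarity.

**Theorem 5.1.** *Suppose that (16) satisfies A.3.*

*a) Let $\mathcal K_1$ and $\mathcal K_2$ be nonnegative orthants, with equations written as pairs of inequalities. Then Algorithm 1 needs $O(\kappa\,\ell(\alpha/\kappa)\,\ell(\mu/\kappa))$ projections, where*
$$\kappa=\max\big\{1,\ 2\|\mathcal A_2\|\,H([\mathcal A_1^*\ \ \mathcal A_2^*])\big\}$$
*does not depend on $b_1$, $b_2$, $c$ or the tolerances.*

*b) Let the cones be arbitrary. If $\mathcal M_1$ is bounded and (15) holds, then for $\varepsilon_1=\varepsilon_2=\varepsilon\to0$ Algorithm 1 needs $O(\varepsilon^{1/p-1}\log^2(1/\varepsilon))$ projections.*

*Proof.* a) Express the support functions of $\mathcal M_1$ and $\mathcal M_2$ by linear programming duality. This shows that $Y(u,w)$ is the image, under $(\lambda_1,\lambda_2)\mapsto-\mathcal A_2^*\lambda_2$, of the solution set of
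$$\max\big\{\langle b_1,\lambda_1\rangle+\langle b_2-\mathcal A_2w,\lambda_2\rangle:\ \mathcal A_1^*\lambda_1+\mathcal A_2^*\lambda_2=c-u,\ \ \lambda_1,\lambda_2\ge0\big\}.$$
This program is feasible exactly when $\phi_u\not\equiv\infty$. Its objective and sign constraints are separable, and $u$ enters only the right-hand side. Lemma 2.3 gives (4), and Theorem 4.4 applies.

b) This is Corollary 4.6 with $L=0$. □

For a linear program in standard form, Corollary 4.5(a) gives a bound that is linear in $\chi$. The comparison with [6] is not direct, since we count projections onto a fixed affine set and [6] uses only matrix-vector products.

For a semidefinite program with $\mathcal M_1=\{X\succeq0:\operatorname{tr}X=1\}$, the function $\phi_0(y)$ is $\lambda_{\max}(-c-y)$ plus the support function of $\mathcal M_2$. If this function has a unique minimizer with quadratic growth, part b) gives $O(\varepsilon^{-1/2}\log^2(1/\varepsilon))$ projections. The primal solution need not be unique or stable.

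## 6 Lower complexity bounds

In this section, we examine how sharp Theorem 4.4 is. Its first term is necessary. Indeed, for $h_1=h_2=0$ we have $\kappa=1$ and $u=\nabla f(x)$, and deterministic first-order methods need $\Omega(\sqrt{LD_1/\varepsilon_1})$ gradients in the worst case to reach $\|\nabla f(x)\|\le\varepsilon_1$ [4].

We therefore take $f=0$ and $x^0=y^0=0$. A method may call the resolvent of either function, at any point and with any stepsize, and all choices may be adaptive. It returns a pair $(x,y)$, which must extend to an $(\varepsilon_1,\varepsilon_2)$-certificate.

**Theorem 6.1.** *Fix $\kappa>2$, $D_1\ge\varepsilon_2$ and $D_2\ge\varepsilon_1$. Suppose that a deterministic method succeeds within $N$ calls on every problem, in every dimension, that has $f=0$, satisfies A.1–A.3, and has sensitivity constant $\kappa$. Then*
$$N\ge\max\Big\{\Big(\frac\kappa2-1\Big)\ln\frac{2\mu}{\kappa},\ \ \frac{\ln^2\min\{\alpha,\beta\}}{9\pi^2}-2\Big\}.$$

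The proof uses the resisting rotation technique of [18], a tridiagonal chain of the usual kind, and the classical link between ADI and low-rank approximation of Cauchy matrices [3].

**Lemma 6.2.** *Let $(h_1,h_2)$ be a problem on a space $\mathcal Z$. Suppose that every sequence of choices of a function and a stepsize determines subspaces $E_0\subseteq\dots\subseteq E_N$ such that $E_t$ depends only on the first $t$ choices, and the $t$-th resolvent maps $E_{t-1}$ into $E_t$. Then, for every deterministic method making $N$ calls, there is a linear isometry $U:\mathcal Z\to\mathbb R^{\dim\mathcal Z+N+2}$ such that the output on $(h_1\circ U^*,h_2\circ U^*)$ satisfies $U^*x,U^*y\in E_N$.*

*Proof.* Define $U$ arbitrarily on $E_0$. When the $t$-th query point $q_t$ is presented, extend $U$ to $E_t$ so that the new directions are orthogonal to $q_1,\dots,q_t$. After the last call, complete $U$ with directions orthogonal to all queries and to $x$ and $y$. The dimension is large enough for this.

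Then $U^*q_t\in E_{t-1}$. The answer to the $t$-th call is
$$q_t+U\big[(I+\lambda\partial h_i)^{-1}U^*q_t-U^*q_t\big].$$
It depends only on the part of $U$ already defined, so the construction is consistent. □

The embedding preserves the distances to a solution and the sensitivity constant. Also, $U^*$ maps $(\varepsilon_1,\varepsilon_2)$-certificates of the embedded problem to those of the original one. We may thus work in $\mathcal Z$ and assume that $x,y\in E_N$.

*Proof of Theorem 6.1.* **The first bound.** Put $k=\kappa/2$, and define $q\in(0,1)$ by $q^2=(k-1)/(k+1)$. For $R>0$, set $z_0:=R\sqrt{1-q^2}/q$. In $\mathbb R^{N+1}$, consider the equations
$$z_i=qz_{i-1},\qquad i=1,\dots,N+1.$$
Let $\mathcal M_1$ and $\mathcal M_2$ be the affine sets defined by the odd and the even equations, respectively. They meet in one point, whose norm is at most $R$. Both projections map $E_{t-1}$ into $E_t$, where $E_t$ is the span of the first $t$ coordinate vectors.

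Let $\mathcal N_1$ and $\mathcal N_2$ be the normal spaces of the two sets. They are complementary. Unit normals of nonconsecutive equations are orthogonal. For consecutive equations, their inner product has modulus $\tau:=q/(1+q^2)$, except for the first pair, where the modulus is $\tau\sqrt{1+q^2}$. Hence unit vectors $n_1\in\mathcal N_1$ and $n_2\in\mathcal N_2$, with coefficients $a_i$ in these normals, satisfy
$$|\langle n_1,n_2\rangle|\le\tau\Big(\sqrt{1+q^2}\,|a_1a_2|+\sum_{i\ge2}|a_ia_{i+1}|\Big)\le\tau\sum_ia_i^2=2\tau.$$
Since $1-4\tau^2=k^{-2}$, the two projectors of the decomposition $\mathcal N_1\oplus\mathcal N_2$ have norm at most $k$. So do their adjoints.

Let $z\in\mathcal M_1$ and $z'\in\mathcal M_2$, and suppose that one of them has last coordinate zero. Write equation $i$ for $z$ if $i$ is odd and for $z'$ if $i$ is even. Multiplying it by $q^{-i}$ and summing gives $z_0\le\sum_{i=1}^{N+1}q^{-i}|z_i-z_i'|$. By the Cauchy–Schwarz inequality,
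$$\|z-z'\|\ge R(1-q^2)q^N\ge\frac Rk\,e^{-N/(k-1)}.\tag{17}$$

We use this construction twice.

- Take $R=D_1$, and let $h_i$ be the indicator of $\mathcal M_i$. Then $y^*=0$. The only point of $Y(u,w)$ is the $\mathcal N_2$-component of $u$, so $2k=\kappa$ is a sensitivity constant. Applying (17) to $x$ and $x+w$ gives $N\ge(k-1)\ln(\beta/k)$.
- Take $R=D_2$, and let $h_1^*$ and $h_2^*$ be the indicators of $-\mathcal M_1$ and $\mathcal M_2$. Then $x^*=0$. By Moreau's identity, the resolvents again map $E_{t-1}$ into $E_t$. The set $Y(u,w)=\mathcal M_2\cap(u+\mathcal M_1)$ is a single point, which depends on $u$ through one of the adjoint projectors. So $\kappa$ is again a sensitivity constant. Applying (17) to $y-u$ and $y$ gives $N\ge(k-1)\ln(\alpha/k)$.

**The second bound.** Put $\lambda=\frac13\ln\min\{\alpha,\beta\}$, which we may assume to be positive. Let $m=N+2$ and $h=\lambda/m$, and define
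$$s_i=\frac{D_2}{D_1}e^{ih-\lambda}\ \ (1\le i\le m),\qquad S=\operatorname{Diag}(s),\qquad v=(\sqrt{s_i})_i,\qquad C=\frac{2D_1}{m}vv^T.$$
On $\mathbb R^{m\times m}$ with the Frobenius inner product, take
$$h_1(X)=\tfrac12\langle SX,X\rangle-\langle C,X\rangle,\qquad h_2(X)=\tfrac12\langle XS,X\rangle.$$
The only point of $Y(u,w)$ has entries $s_j(u_{ij}+C_{ij}+s_iw_{ij})/(s_i+s_j)$, so $2$ is a sensitivity constant. The solution is
$$X^*_{ij}=\frac{D_1}{m}\operatorname{sech}\frac{(i-j)h}{2},\qquad y^*=X^*S.$$
Hence $\|X^*\|\le D_1$ and $\|y^*\|\le D_2$.

The resolvents with stepsize $\gamma$ are $P\mapsto(I+\gamma S)^{-1}(P+\gamma C)$ and $P\mapsto P(I+\gamma S)^{-1}$. After $r$ calls to the first, with stepsizes $\gamma_1,\dots,\gamma_r$, consider the space
$$\Big\{g(S)\prod_{l=1}^r(I+\gamma_lS)^{-1}v:\ g\text{ a polynomial of degree at most }r\Big\}.$$
Let $E_t$ consist of the matrices whose columns lie in this space and whose rows lie in the analogous space for the second resolvent. Lemma 6.2 applies, so the output $X$ has rank at most $N+1<m$.

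By Poisson summation, the symbol of the Toeplitz matrix $(\operatorname{sech}((i-j)h/2))_{ij}$ is
$$\frac{2\pi}h\sum_{l\in\mathbb Z}\operatorname{sech}\frac{\pi(\vartheta+2\pi l)}h\ \ge\ \frac{2\pi}he^{-\pi^2/h},\qquad|\vartheta|\le\pi.$$
The eigenvalues of the matrix obey the same lower bound. Since $X$ is singular,
$$\|X-X^*\|\ge\frac{2\pi D_1}\lambda e^{-\pi^2m/\lambda}\ge2D_1e^{-\lambda-\pi^2m/\lambda}.$$

On the other hand, a certificate satisfies $(s_i+s_j)(X-X^*)_{ij}=u_{ij}-s_jw_{ij}$. Therefore
$$\|X-X^*\|\le D_1e^\lambda/\alpha+D_1/\beta\le2D_1e^{-2\lambda}.$$
The two estimates give $m\ge\lambda^2/\pi^2$, which is the second bound. □

## 7 Concluding remarks

For $f=0$ and $4\le\kappa\le\mu$, Theorems 4.4 and 6.1 determine the deterministic complexity up to a factor $O(\ell(\alpha/\kappa))$. For fixed $\kappa>2$ and $\alpha=\beta\to\infty$, they determine it exactly in order, as $\Theta(\log^2\alpha)$. We do not know whether the full product of $\kappa$ and both logarithms is necessary.

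The improvement over $O(\mu)$ requires $\kappa$ to be small compared with $\mu$, and we do not claim this for every semidefinite program. When a Lipschitz error bound holds for both variables, restarted methods need only one logarithm, multiplied by the constant of that error bound. Algorithm 1 is aimed at problems where that constant is much larger than $\kappa$, or infinite.

The algorithm needs the bounds $D_1$ and $D_2$. For affine $f$ and fixed $\kappa$, they enter (2) only through logarithms, so crude estimates suffice. We have not optimized the numerical constants or tested the method computationally.
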